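# Optimal Liquidity Trading with Commitment: The Cost of Large Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse trader must fill an order in three or more periods under positive, linear, time-varying price impact. Huberman and Stanzl (2005) found his time-consistent mean-variance strategy. We minimize the same objective over all adapted strategies. If price manipulation is impossible, an optimum exists for every order size. For large orders its cost follows a Riccati recursion in which only the last two periods carry a risk charge, and the leading coefficient is strictly below the time-consistent one. Given finite fourth moments and a nondegeneracy condition, we determine the cost up to a vanishing error and exhibit an explicit rule whose excess cost is bounded over all order sizes. For constant impact and shocks with exponential moments, we obtain the large-order cost uniformly in the deadline.

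## 1. Introduction

How cheaply can a risk-averse trader fill a large order if he may commit to a rule that reacts to prices? Huberman and Stanzl (2005), henceforth HS, pose the problem of minimizing the mean plus a multiple of the variance of execution costs. Their Theorem 1 gives the time-consistent solution, from which the trader never wishes to deviate when he reapplies the criterion to his remaining costs. This solution is a deterministic schedule. Its risk-adjusted cost for $Q$ shares is $p_0Q+\mu_1Q^2$, where $p_0$ is the initial price.

A trader who can commit, for instance by handing the order to an algorithm, can do better. Almgren and Lorenz (2007) discovered the reason: by spending part of a trading gain on faster execution, he makes impact costs offset price shocks. To our knowledge, the resulting optimum for a finite deadline has been accessible only numerically, apart from the limit of small orders.

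This paper determines the optimum for large orders. Suppose there are at least three periods and prices cannot be manipulated. Then the minimum over all adapted strategies is attained and equals $p_0Q+\nu_1Q^2+o(Q^2)$, with an explicit $\nu_1<\mu_1$. If the shocks have fourth moments and a nondegeneracy condition holds, the remainder converges to an explicit constant. Under the same two assumptions we give a necessary and sufficient condition for the problem to have a solution.

The optimal behavior differs sharply from the time-consistent one. A large trader can neutralize every shock revealed before his last free decision, and under those assumptions the price of doing so stays bounded as the order grows. With constant impact he therefore trades, to leading order, at a constant rate until two periods remain, however risk averse he is.

Commitment matters more when the deadline is distant. Take constant impact and shocks with exponential moments, and subtract the unavoidable cost of permanent impact. What remains of the time-consistent cost is of order $Q^2$ for every deadline. With commitment and a sufficiently long deadline it is of order $Q^{4/3}(\log Q)^{1/3}$. We give one asymptotic formula that covers all deadlines.

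Section 2 states the problem, and Section 3 contains the main theorem. Section 4 treats portfolios, transient impact and autocorrelated noise trades. Section 5 lets the deadline vary. Section 6 discusses earlier work, and Section 7 closes with open questions. The Appendix contains the proofs.

## 2. The Optimization Problem

We use the model of HS. The trader buys $q_n$ shares in period $n=1,\dots,N$ at the price $p_n$, where

$$p_n=\hat p_n+\lambda_n(q_n+\eta_n),\qquad \hat p_n=\alpha\hat p_{n-1}+(1-\alpha)p_{n-1}+\varepsilon_n,\qquad \hat p_0=p_0. \tag{1}$$

The news $\varepsilon_n$ and the noise trades $\eta_n$ are independent i.i.d. sequences with zero means and finite variances $\sigma_\varepsilon^2>0$ and $\sigma_\eta^2\ge0$. Throughout, $N\ge3$, $0\le\alpha\le1$ and $\lambda_1,\dots,\lambda_N>0$. We set $\lambda_0=\eta_0=0$.

The trade $q_n$ must be measurable with respect to $\mathcal F_n=\sigma(\varepsilon_1,\dots,\varepsilon_n,\eta_1,\dots,\eta_{n-1})$. A strategy is admissible if $\sum q_n=Q$ and the cost $C=\sum p_nq_n$ is square integrable. Given risk aversion $R>0$, the problem is

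$$L(Q,N)=\inf\Big\{\mathbb E[C]+\frac R2\operatorname{Var}[C]\Big\} \tag{2}$$

over all admissible strategies. This is problem (3) of HS, with no requirement of time consistency.

Let $Q_n=\sum_{k\ge n}q_k$ be the shares still to be bought, so that $Q_1=Q$ and $Q_{N+1}=0$. We identify a strategy with $X=(Q_1,\dots,Q_N)$. It is a *schedule* if it is deterministic and a *round trip* if $Q_1=0$. Summation by parts gives $C=p_0Q+A(X)+M(X)$, where

$$A(X)=\sum_{n=1}^N\lambda_nq_n(Q_n-\alpha Q_{n+1}),\qquad M(X)=\sum_{n=1}^N\big[\varepsilon_nQ_n+\lambda_n\eta_n(Q_n-\alpha Q_{n+1})\big]. \tag{3}$$

The variance of a schedule's cost is

$$V(X)=\sum_{n=1}^N\big[\sigma_\varepsilon^2Q_n^2+\lambda_n^2\sigma_\eta^2(Q_n-\alpha Q_{n+1})^2\big]. \tag{4}$$

Following Huberman and Stanzl (2004), the market is *manipulation-free* if $A\ge0$ on round trips.

REMARK 1. The recursion in Theorem 1 of HS results from eliminating $Q_N,\dots,Q_2$ in turn from the problem

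$$\mu_1Q^2=\min_{\text{schedules}}\Big\{A(X)+\frac R2\big[V(X)-\sigma_\varepsilon^2Q^2\big]\Big\}. \tag{5}$$

Their hypothesis says that every pivot is positive. Their cost is evaluated after $\varepsilon_1$ is known, whereas (2) also charges for the risk of $\varepsilon_1$. Our comparisons with $\mu_1$ therefore favor the time-consistent strategy.

## 3. Cost-efficient Execution with Commitment

We state the main result first and then discuss its content. Put $R_{N-1}=R$ and $R_n=0$ for $n\le N-2$. Define, backwards in $n$,

$$\begin{aligned}
\nu_N&=\lambda_N+\alpha\lambda_{N-1}+\frac R2\big[\sigma_\varepsilon^2+(\lambda_N^2+\alpha^2\lambda_{N-1}^2)\sigma_\eta^2\big],\\
\rho_n&=\frac{\lambda_n(1+\alpha+R_n\alpha\lambda_n\sigma_\eta^2)}{2\nu_{n+1}},\\
\nu_n&=\lambda_n+\alpha\lambda_{n-1}+\frac{R_n}2\lambda_n^2\sigma_\eta^2-\nu_{n+1}\rho_n^2,
\end{aligned} \tag{6}$$

stopping if a nonpositive $\nu_n$ is reached. Before period $N-1$ this is the recursion of a risk-neutral trader. We use two conditions:

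**(P)** $\nu_n>0$ for $2\le n\le N$.

**(H)** $2(\lambda_N+\alpha\lambda_{N-1})\rho_{N-1}\ne(1+\alpha)\lambda_{N-1}$.

Condition (H) says that risk aversion has some effect on the split between the last two trades.

The last free decision is made in period $N-1$. The variance that remains at that point is

$$W(X)=\lambda_{N-1}^2\sigma_\eta^2(Q_{N-1}-\alpha Q_N)^2+(\sigma_\varepsilon^2+\lambda_N^2\sigma_\eta^2)Q_N^2. \tag{7}$$

Under (P), define the schedule $x$ by $x_1=1$ and $x_{n+1}=\rho_nx_n$, and set

$$\begin{gathered}
\gamma_n=-\frac{R\,W(x)}{x_{n+1}}\quad(n\le N-2),\qquad \gamma_{N-1}=2(\lambda_N+\alpha\lambda_{N-1})x_N-(1+\alpha)\lambda_{N-1}x_{N-1},\\
\Gamma_n=\sum_{k=n}^{N-1}\frac{\gamma_k^2}{\nu_{k+1}},\qquad w_1=\varepsilon_1,\qquad w_n=x_n\varepsilon_n+\lambda_{n-1}(x_{n-1}-\alpha x_n)\eta_{n-1}\quad(n\ge2).
\end{gathered} \tag{8}$$

**THEOREM 1.** *(i) If (P) holds, problem (2) has a solution for every $Q$, and $L(Q,N)=p_0Q+\nu_1Q^2+o(Q^2)$ as $|Q|\to\infty$.*

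*For the remaining parts, assume (H) and that the shocks have finite fourth moments.*

*(ii) If (P) fails, then $L(Q,N)=-\infty$ for every $Q\neq0$.*

*(iii) If (P) holds, the rule*

$$q_n=(1-\rho_n)Q_n+\frac{\gamma_n}{\nu_{n+1}}\sum_{k=1}^n\frac{w_k}{\Gamma_k}\quad(n<N),\qquad q_N=Q_N, \tag{9}$$

*has risk-adjusted cost $p_0Q+\nu_1Q^2+\bar\kappa$, where $\bar\kappa<\infty$ does not depend on $Q$. For every $Q$,*

$$p_0Q+\nu_1Q^2\le L(Q,N)\le p_0Q+\nu_1Q^2+\bar\kappa. \tag{10}$$

*As $|Q|\to\infty$,*

$$L(Q,N)=p_0Q+\nu_1Q^2+\sum_{n=1}^{N-1}\frac{\operatorname{Var}[w_n]}{\Gamma_n}+o(1). \tag{11}$$

*Moreover, the trades of any optimal strategies differ from those of (9) by $o(1)$ shares in $L^2$, and their costs satisfy $\operatorname{Var}\big[\mathbb E[C\mid\mathcal F_{N-1}]\big]\to0$.*

*(iv) If (P) holds and the shocks are bounded, the solution is unique for all sufficiently large $|Q|$. Each $Q_n-x_nQ$ is then a power series in $1/Q$ that converges in $L^\infty$.*

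### 3.1. THE THREE-PERIOD PROBLEM

Let $N=3$, $\alpha=1$, $\sigma_\eta=0$, $\lambda_n=\lambda$ and $R\sigma_\varepsilon^2=2\lambda$, with normal news. The time-consistent trader splits his order in the proportions $5/8,\,2/8,\,1/8$, and $\mu_1=5\lambda/8$. Recursion (6) instead gives the proportions $2/5,\,2/5,\,1/5$, and $\nu_1=2\lambda/5$.

Under the second schedule, the first two shocks add $Q(\varepsilon_1+\frac35\varepsilon_2)$ to the cost. Both are known in period 2. Postponing $\delta$ shares from period 2 to period 3 changes the impact cost by $-\frac25\lambda Q\delta+2\lambda\delta^2$. Hence the choice

$$\delta=\frac5{2\lambda}\Big(\varepsilon_1+\frac35\varepsilon_2\Big)$$

cancels the exposure. The exposure and the marginal impact cost are both proportional to $Q$, so the number of shares needed does not grow with the order. Rule (9) spreads this hedge efficiently over the available decisions, and (11) becomes

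$$L(Q,3)=p_0Q+\frac25\lambda Q^2+\frac{179\,\sigma_\varepsilon^2}{8\lambda}+o(1).$$

### 3.2. EXISTENCE AND THE GAIN FROM COMMITMENT

**PROPOSITION 1.** *(i) A manipulation-free market satisfies (P).*

*(ii) Condition (H) holds if $\alpha=0$, if $\lambda_N\ge\lambda_{N-1}$, or if $\sigma_\varepsilon\ge\lambda_{N-1}\sigma_\eta$.*

*(iii) Condition (P) implies the hypothesis of Theorem 1 of HS. With $r=R\sigma_\varepsilon^2/2$, it also implies*

$$\mu_1\ \ge\ \nu_1+\frac{\rho_1^2\,\nu_2\,r}{\nu_2+r}\ >\ \nu_1 .$$

The hypothesis of HS does not ensure that (2) is finite. Take $N=3$, $\alpha=0$, $\sigma_\eta=0$, slopes $(1,8,1)$ and normal news with $R\sigma_\varepsilon^2=2$. The pivots in (5) are $2$ and $1$, so a time-consistent solution exists. Yet $\nu_2=0$, and Theorem 1(ii) gives $L(Q,3)=-\infty$ for $Q\ne0$.

### 3.3. OPTIMAL TRADING BEHAVIOR

Let $f_n=x_n-x_{n+1}$, with $x_{N+1}=0$. Under the assumptions of Theorem 1(iii), $f_n$ is the limiting fraction of a large order traded in period $n$.

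**PROPOSITION 2.** *If $\lambda_n=\lambda$ for all $n$, then (P) and (H) hold and*

$$f_1=\dots=f_{N-2}\ge f_{N-1}>f_N>0.$$

*If also $\alpha=1$ and $\sigma_\eta=0$, then $\nu_1=\lambda\big/\big(N-1+\frac{\lambda}{\lambda+r}\big)$, and $\mu_1/\nu_1\to N-1$ as $R\to\infty$.*

HS find that a constant, purely permanent impact produces strictly declining trades. With commitment and a large order, the decline is confined to the last two periods, to leading order. With constant slopes all $\gamma_n$ are negative, so under (9) a buyer speeds up after favorable shocks.

### 3.4. SALE CONSTRAINTS

For a fixed deadline, the gain need not involve trading against the direction of the order.

**PROPOSITION 3.** *Under the assumptions of Theorem 1(iii), suppose that all $f_n>0$. Then (11) remains valid as $Q\to+\infty$ when the constraints $q_n\ge0$ are imposed.*

## 4. Portfolio Trading and Autocorrelated Noise Trades

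Let there be $K$ assets with execution prices

$$p_n=S_n+\sum_{k\le n}G_{nk}q_k .$$

The $G_{nk}$ are deterministic $K\times K$ matrices, and $S=(S_1,\dots,S_N)$ is the price path in the trader's absence. His information $\mathcal F_n$ is generated by exogenous random vectors $\omega_1,\dots,\omega_n$, and $\mathcal F_0$ is trivial. He must buy $Q$ units of a fixed basket.

Write $X=(Q,z)$, where the $k$th block of $z=(Q_2,\dots,Q_N)$ is $\mathcal F_k$-measurable. Then $C=A(X)+\xi^TX$, with $A$ a deterministic quadratic form and $\xi$ linear in $S$.

We assume that $S$ is square integrable and that its conditional covariance given $\mathcal F_{N-1}$ is not random. This allows cross impact and arbitrary decay of impact. It also allows the AR(1) noise trades that HS treat only for $R=0$.

Put $s=\mathbb E[\xi\mid\mathcal F_{N-1}]$, $W(X)=\operatorname{Var}[\xi^TX\mid\mathcal F_{N-1}]$ and $B=A+\frac R2W$. A round trip $\delta$ is identified with its $z$-part. We write $A_0$ and $B_0$ for the symmetric matrices of $A$ and $B$ on round trips, and $s_0$ for the corresponding part of $s$.

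**THEOREM 2.** *In this setting, suppose that $B_0$ is positive definite and that $A$ depends on $Q_N$. Let $x$ minimize $B$ subject to $Q=1$, let $m=s^Tx$, and let $g$ be the gradient of $A$ with respect to $z$ at $x$.*

*(i) Problem (2) has a solution for every $Q$, and $L(Q,N)=B(x)Q^2+o(Q^2)$ as $|Q|\to\infty$.*

*(ii) Suppose also that $S\in L^4$ and that the last block of $g$ is nonzero. Then the problem*

$$\kappa=\min\big\{\mathbb E[B(\delta)+s_0^T\delta]:\ \delta\in L^2\text{ an adapted round trip},\ g^T\delta+m\text{ constant}\big\} \tag{12}$$

*has a unique solution $\delta^*$, given explicitly by (16) below, and*

$$L(Q,N)=B(x)Q^2+\mathbb E[m]\,Q+\kappa+o(1).$$

*Optimal strategies satisfy $X-Qx\to\delta^*$ in $L^2$ and $\operatorname{Var}\big[\mathbb E[C\mid\mathcal F_{N-1}]\big]\to0$.*

*(iii) If, in addition to the assumptions of (ii), $S$ is bounded, the solution is unique for large $|Q|$. Then $X-Qx$ is a power series in $1/Q$ that converges in $L^\infty$.*

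## 5. The Cost Function and the Deadline

Theorem 1 holds $N$ fixed. When the deadline grows with the order, the cost of hedging need no longer be negligible.

Return to model (1) with $\lambda_n=\lambda$, and put

$$a=\frac{(1+\alpha)\lambda}2,\qquad \sigma^2=\sigma_\varepsilon^2+(1-\alpha)^2\lambda^2\sigma_\eta^2 .$$

Then $A(X)=\frac12(1-\alpha)\lambda Q^2+a\sum q_n^2$. The first term is the same for all strategies, so we study the *avoidable cost*

$$D(Q,N)=L(Q,N)-p_0Q-\tfrac12(1-\alpha)\lambda Q^2 .$$

**THEOREM 3.** *Let $\lambda_n=\lambda$, and let the shocks have moment generating functions that are finite near zero. Define*

$$\Psi(Q,N)=\min_{\text{schedules}}\Big\{a\sum_{n=1}^Nq_n^2+\frac R2W(X)+\sqrt{\tfrac83\,V(X)\log Q}\Big\}.$$

*Then*

$$\lim_{Q\to\infty}\ \sup_{N\ge3}\Big|\frac{D(Q,N)}{\Psi(Q,N)}-1\Big|=0 .$$

*In particular, let $Q\to\infty$ and $N_*=Q^{2/3}(\log Q)^{-1/3}$. If $N\to\infty$ and $N/N_*\to0$, then $D(Q,N)\sim aQ^2/N$. If $N/N_*\to\infty$, then*

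$$D(Q,N)\sim\Big[\tfrac94(1+\alpha)\lambda\sigma^2\,Q^4\log Q\Big]^{1/3}. \tag{13}$$

By (5), the avoidable cost of the time-consistent strategy is at least $arQ^2/(a+r)$ for every $N$. Commitment thus lowers the order of growth, and the leading term in (13) does not depend on $R$.

The strategies that prove Theorem 3 for long deadlines end with two round trips that dissipate windfall gains. Criterion (2) rewards this, because it penalizes favorable surprises along with unfavorable ones. We do not claim Theorem 3 under a sale constraint.

## 6. Extant Literature

Bertsimas and Lo (1998) solve the risk-neutral problem, and Almgren and Chriss (2000) find the best mean-variance schedule. HS add time-varying impact and connect existence with the absence of manipulation. Gu and Steffensen (2015) study time-consistent strategies with signals and random market parameters in continuous time. Ackermann, Kruse and Urusov (2021) and Palmari, Lillo and Eisler (2024) treat changing liquidity for a risk-neutral trader.

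The closest work is that of Almgren and Lorenz (2007) and Lorenz and Almgren (2011). The idea of offsetting price shocks with impact costs is theirs. So are the findings that trading accelerates after favorable price moves and that the gain increases with order size. They compute their strategies numerically, as do Forsyth (2011) and Tse, Forsyth, Kennedy and Windcliff (2013) in continuous time. Theorems 1–3 identify the full extent of this gain for large orders, with matching lower bounds over all adapted strategies.

Exact adaptive optima are known for other criteria. Schied, Schöneborn and Tehranchi (2010) use a change of measure to show that schedules are optimal under exponential utility. Min, Moallemi and Maglaras (2022) solve the conditional value-at-risk problem in continuous time without a deadline. The power $4/3$ already appears in their work, and the trade-off between mean and standard deviation in $\Psi$ is that of the value-at-risk criterion of Almgren and Chriss. What Theorem 3 adds is that this static problem, with the stated logarithmic weight, gives the value of (2) for all deadlines.

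The proofs use several established devices. Replacing the variance by the squared distance from a target goes back at least to Li and Ng (2000). The existence argument follows Evstigneev (1976). Inequality (25) is the easy half of the representation of Maccheroni, Marinacci, Rustichini and Taboga (2009). Mannor and Tsitsiklis (2011), among others, note that a mean-variance optimizer may incur losses on purpose.

## 7. Concluding Remarks

For a large order and a fixed deadline, commitment removes almost all execution risk at negligible relative cost. A strongly front-loaded profile for very large orders is therefore a prediction of time-consistent behavior, and it does not follow from mean-variance preferences alone.

Existence and the bounds (10) hold for every order size. The expansions hold as $|Q|\to\infty$ with the market parameters fixed, and $\bar\kappa$ can be large when $R$ is small. We have no closed form for orders of intermediate size. Uniqueness for unbounded shocks also remains open.

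## Appendix

We prove Theorem 2 first. Write $J(X)$ for the objective in (2), and let $F=A(X)+s^TX$. Since $X$ is $\mathcal F_{N-1}$-measurable, $\mathbb E[C^2\mid\mathcal F_{N-1}]=F^2+W(X)$. Thus $X$ is admissible exactly when $F\in L^2$ and $W(X)\in L^1$. In that case $F=\mathbb E[C\mid\mathcal F_{N-1}]$, and the law of total variance gives

$$J(X)=\mathbb E[B(X)+s^TX]+\frac R2\operatorname{Var}[F]. \tag{14}$$

Now let $B_0$ be positive definite, with least eigenvalue $\beta$. For fixed $Q$ and a large constant $c$,

$$B(X)+s^TX+c(1+|s|^2)\ge\tfrac\beta2|z|^2.$$

Hence admissible strategies lie in $L^2$.

Write $X=Qx+\delta$ and $H(\delta)=A(\delta)+s_0^T\delta$. Because $x$ minimizes $B$, we have $B(X)=B(x)Q^2+B(\delta)$. Therefore $J(X)=B(x)Q^2+\mathbb E[m]Q+\Phi_Q(\delta)$, where

$$\Phi_Q(\delta)=\mathbb E[B(\delta)+s_0^T\delta]+\frac R2\operatorname{Var}[Z_Q(\delta)],\qquad Z_Q(\delta)=Q(g^T\delta+m)+H(\delta). \tag{15}$$

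Note that $F-Z_Q(\delta)$ is constant.

**LEMMA 1.** *If $B_0$ is positive definite, the infimum in (2) is attained.*

*Proof.* For a real target $\ell$, put

$$\varphi_{N-1}=B(X)+s^TX+c(1+|s|^2)+\frac R2(F-\ell)^2 .$$

By (14), minimizing $J$ is equivalent to minimizing $\mathbb E[\varphi_{N-1}]$ over $\ell$ and adapted $z$. A finite expectation implies admissibility.

For $k=N-1,\dots,1$, obtain $\varphi_{k-1}$ from $\varphi_k$ in two steps. First minimize over the $k$th block of $z$. Then integrate over the conditional law of $\omega_k$ given $\omega_1,\dots,\omega_{k-1}$.

We use Corollary 1 of Brown and Purves (1973) in the following form. A real Borel function on a product of Euclidean spaces that is lower semicontinuous in its second argument, and always attains its minimum in that argument, admits a Borel minimizer. Infinite values are handled by composing with $\arctan$.

By induction, $\varphi_k$ is Borel, is lower semicontinuous in $\ell$ and the first $k$ blocks, and is at least $\beta/2$ times the squared norm of those blocks. Indeed, the lower bound ensures that the minimum is attained and is lower semicontinuous in the remaining variables. Fatou's lemma shows that integration preserves lower semicontinuity.

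The tower property gives $\mathbb E[\varphi_{N-1}]\ge\varphi_0(\ell)$ for every adapted $z$, with equality for the Borel minimizers. For each outcome, $\inf_z\varphi_{N-1}\to\infty$ as $|\ell|\to\infty$, so $\varphi_0(\ell)\to\infty$ by Fatou's lemma. Hence the finite, lower semicontinuous function $\varphi_0$ attains its minimum. □

**LEMMA 2.** *Let $B_0$ be positive definite and the last block of $g$ nonzero. There is a linear map $\mathcal L(u,v)=(\delta,y)$ on pairs of an $\mathcal F_{N-1}$-measurable vector $u$ and scalar $v$, bounded on $L^p$ for $2\le p\le\infty$, with these properties: $\delta$ is an adapted round trip, $\mathbb E[y]=0$, $g^T\delta+v$ is constant, and*

$$\mathbb E[h^T(2B_0\delta+yg+u)]=0\quad\text{for every adapted round trip }h\in L^2.$$

*Proof.* Let $\Delta_0=\mathbb E$ and $\Delta_k=\mathbb E[\,\cdot\mid\mathcal F_k]-\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. Let $B_k,g_k,u_k$ be the restrictions of $B_0,g,u$ to blocks $k,\dots,N-1$. Each $g_k$ is nonzero. Set

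$$y_k=\frac{2\Delta_kv-g_k^TB_k^{-1}\Delta_ku_k}{g_k^TB_k^{-1}g_k},\qquad y=\sum_{k=1}^{N-1}y_k,$$

$$\delta=-\frac12B_0^{-1}\mathbb E[u]-\frac12\sum_{k=1}^{N-1}B_k^{-1}(y_kg_k+\Delta_ku_k),$$

where the $k$th summand is padded with zeros in the blocks before $k$. Then $\delta$ is adapted, and $g^T\Delta_k\delta+\Delta_kv=0$ for $k\ge1$.

The vector $2B_0\delta+yg+u$ has mean zero, and its $k$th martingale difference vanishes on blocks $k,\dots,N-1$. For adapted $h$, the difference $\Delta_kh$ vanishes on the other blocks. Orthogonality of martingale differences gives the displayed identity. Boundedness follows because conditional expectations are contractions. □

*Proof of Theorem 2.* (i) Existence is Lemma 1. The lower bound follows from $\Phi_Q\ge-\mathbb E|s_0|^2/(4\beta)$.

Since $A$ depends on $Q_N$, there are unit-order schedules $x'$ arbitrarily near $x$ at which the gradient $g'$ of $A$ has a nonzero last block. Choose $e'$ supported on that block with $g'^Te'=1$. Let $m_c$ be $s^Tx'$ truncated at $\pm c$. By (14), the strategy $X=Qx'-m_ce'$ satisfies

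$$J(X)/Q^2\to B(x')+\frac R2\operatorname{Var}[s^Tx'-m_c].$$

Now let $c\to\infty$ and then $x'\to x$.

(ii) Define

$$(\delta^*,y^*)=\mathcal L(s_0,m). \tag{16}$$

Both components lie in $L^4$. Put $\kappa=\mathbb E[B(\delta^*)+s_0^T\delta^*]$. By Lemma 2, every adapted round trip $\delta\in L^2$ satisfies

$$\mathbb E[B(\delta)+s_0^T\delta]+\mathbb E[y^*(g^T\delta+m)]=\kappa+\mathbb E[B(\delta-\delta^*)]. \tag{17}$$

Thus $\delta^*$ is the unique solution of (12).

For the upper bound, choose $e$ supported on the last block with $g^Te=1$, and fix any $c>0$. Let $\delta'$ be $\delta^*$ with each coordinate truncated at $\pm c|Q|$. Let $H_Q$ be $H(\delta^*)$ truncated at $\pm|Q|^{1/2}$. Put

$$\delta=\delta'-H_Qe/Q. \tag{18}$$

This round trip is adapted and tends to $\delta^*$ in $L^4$. Furthermore,

$$Z_Q(\delta)=\text{constant}+Qg^T(\delta'-\delta^*)+H(\delta)-H_Q .$$

We have $|Q|\,|\delta'-\delta^*|\le c^{-1}|\delta^*|^2\mathbf 1_{\{|\delta^*|>c|Q|\}}$, which tends to zero in $L^2$. Both $H(\delta)$ and $H_Q$ tend to $H(\delta^*)$ in $L^2$. Hence $\Phi_Q(\delta)\to\kappa$.

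For the lower bound, let $\delta_Q$ be optimal, so that $\Phi_Q(\delta_Q)\le\kappa+o(1)$. By (15), both $\mathbb E|\delta_Q|^2$ and $\operatorname{Var}[Z_Q(\delta_Q)]$ are bounded. So is $\mathbb E|H(\delta_Q)|$.

Let $U_Q$ be $g^T\delta_Q+m$ minus its mean. It is bounded in $L^2$, and the definition of $Z_Q$ shows that it is $O(1/|Q|)$ in $L^1$. Approximating $y^*$ in $L^2$ by bounded variables gives $\mathbb E[y^*U_Q]\to0$. Now (17) yields

$$\Phi_Q(\delta_Q)=\kappa+\mathbb E[B(\delta_Q-\delta^*)]+\frac R2\operatorname{Var}[Z_Q(\delta_Q)]+o(1).$$

The two middle terms are nonnegative, so both tend to zero. This proves (ii).

(iii) For complex $t$, consider the equation

$$(\delta,y)=\mathcal L\big(s_0+ty(2A_0\delta+s_0),\ m+tH(\delta)-t^2y/R\big) \tag{19}$$

in complex $L^\infty$. The right side is $(\delta^*,y^*)$ plus $t$ times a continuous polynomial map. For $|t|\le t_0$ with $t_0$ small, it is therefore a contraction of the closed unit ball around $(\delta^*,y^*)$, uniformly in $t$. The iterates from the center are polynomials in $t$ and converge uniformly. Their limit is holomorphic for $|t|<t_0$ and real for real $t$.

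Take $t=1/Q$. By (19) and Lemma 2, $Z_Q(\delta)$ minus its mean equals $ty/R$. For any admissible $\delta+h$, convexity of the variance gives

$$\frac R2\operatorname{Var}[Z_Q(\delta+h)]-\frac R2\operatorname{Var}[Z_Q(\delta)]\ge\mathbb E\big[y\,g^Th+ty(2A_0\delta+s_0)^Th+ty\,A(h)\big].$$

Add $\mathbb E[(2B_0\delta+s_0)^Th+B(h)]$ to both sides. The terms linear in $h$ cancel by (19) and Lemma 2. For large $|Q|$ we are left with

$$\Phi_Q(\delta+h)-\Phi_Q(\delta)\ge\mathbb E[B(h)+ty\,A(h)]\ge\tfrac\beta2\,\mathbb E|h|^2 .$$

Hence $Qx+\delta$ is the unique optimum. □

*Proof of Theorem 1.* Model (1) fits Section 4 with $\xi^TX=p_0Q+M(X)$ and $W$ as in (7). From (3),

$$A(X)=\sum_{n=1}^N(\lambda_n+\alpha\lambda_{n-1})Q_n^2-(1+\alpha)\sum_{n=1}^{N-1}\lambda_nQ_nQ_{n+1}.$$

Completing squares from $n=N$ downwards shows that the $\nu_n$ are the pivots of $B$. Thus (P) holds exactly when $B_0$ is positive definite, and then

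$$B(X)=\nu_1Q^2+\sum_{n=1}^{N-1}\nu_{n+1}(Q_{n+1}-\rho_nQ_n)^2 . \tag{20}$$

So the two definitions of $x$ agree, and $B(x)=\nu_1$. The last component of $g$ is $\gamma_{N-1}$, which is nonzero under (H). Parts (i) and (iv) follow from Theorem 2.

(iii) Here $m=p_0+\sum_{n<N}w_n$. Also $\mathbb E[s_0^T\delta]=0$ for adapted $\delta\in L^2$, because each shock in (3) multiplies a quantity chosen before that shock is revealed.

Put $u_n=\delta_{n+1}-\rho_n\delta_n$, where $\delta_n=Q_n-x_nQ$. By (20), $B(\delta)=\sum\nu_{n+1}u_n^2$. We claim that $g^T\delta=\sum\gamma_nu_n$. A unit increase in $u_n$ raises $\delta_k$ by $x_k/x_{n+1}$ for every $k>n$. For $n=N-1$ the claim is the definition of $\gamma_{N-1}$. For $n\le N-2$, use $g=-\frac R2\nabla_zW(x)$ and Euler's identity for the form $W$, which involves only the last two coordinates.

Let $Y_n=\sum_{k\le n}w_k/\Gamma_k$ and $u_n^*=-\gamma_nY_n/\nu_{n+1}$. Then $\sum\gamma_nu_n^*=-\sum w_k$, so $u^*$ is feasible in (12). For any other feasible $u$, the sum $\sum\gamma_n(u_n-u_n^*)$ is constant. Since $Y$ is a martingale with mean zero,

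$$\mathbb E\sum\nu_{n+1}u_n^*(u_n-u_n^*)=-\mathbb E\Big[Y_{N-1}\sum\gamma_n(u_n-u_n^*)\Big]=0 .$$

Hence $u^*$ solves (12), and $\kappa=\sum_{n<N}\operatorname{Var}[w_n]/\Gamma_n$. The strategy $Qx+\delta^*$ is rule (9). By (15), its cost has $\bar\kappa=\kappa+\frac R2\operatorname{Var}[H(\delta^*)]$. Since $\Phi_Q\ge0$, (10) follows. The other assertions are those of Theorem 2(ii).

(ii) Let $k$ be the largest index with $\nu_k\le0$, so that $2\le k\le N-1$. Define a round trip $h$ by $h_n=0$ for $n<k$, $h_k=1$, and $h_{n+1}=\rho_nh_n$ for $k\le n<N$. Let $X^0_n=Q$ for $n<k$ and $X_n^0=0$ otherwise. Then

$$B(X^0+th)=B(X^0)-(1+\alpha)\lambda_{k-1}Qt+\nu_kt^2,$$

which tends to $-\infty$ as $Qt\to+\infty$.

By (H), the derivative $\gamma=\partial A/\partial Q_N$ at $h$ is nonzero. Add $\zeta=-s^Th/\gamma$ to the last coordinate of $X^0+th$. The resulting strategy is admissible, since $\zeta\in L^4$. The random terms of $F$ that involve $t$ are $t(\gamma\zeta+s^Th)=0$, so $\operatorname{Var}[F]$ does not depend on $t$. Because $\mathbb E[\zeta]=0$, (14) shows that $J$ differs from $B(X^0+th)$ by a constant. Hence $L=-\infty$. □

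*Proof of Proposition 1.* (i) Both $A$ and $W$ are nonnegative on round trips. Suppose $B(h)=0$ for a round trip $h$. Then $W(h)=0$ gives $h_N=0$, and $A(h)=0$ gives $A_0h=0$. The matrix $A_0$ is tridiagonal with nonzero off-diagonal entries, so $h=0$.

(ii) With $l=\lambda_N/\lambda_{N-1}$, condition (H) fails exactly when

$$(1+\alpha)\sigma_\varepsilon^2+\lambda_{N-1}^2\sigma_\eta^2\big[(1+\alpha)l^2-2\alpha l-\alpha^2(1-\alpha)\big]=0 .$$

The bracket is nonnegative if $\alpha=0$ or $l\ge1$. It is always at least $-\alpha^2/(1+\alpha)-\alpha^2(1-\alpha)>-1$. Each of the three conditions therefore makes the left side positive.

(iii) The form in (5) is at least $B(X)+rQ_2^2$, so it is positive definite on round trips. By (20), $\mu_1\ge\nu_1+\min_y[\nu_2(y-\rho_1)^2+ry^2]$, which is the stated bound. □

*Proof of Proposition 2.* On round trips $A=a\sum q_n^2$, so Proposition 1 gives (P) and (H). Put $v=R\lambda^2\sigma_\eta^2$. The fractions minimize

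$$a\sum f_n^2+\frac v2\big(f_{N-1}+(1-\alpha)f_N\big)^2+\Big(r+\frac v2\Big)f_N^2$$

subject to $\sum f_n=1$. The first-order conditions are

$$2af_n=2af_{N-1}+v\big(f_{N-1}+(1-\alpha)f_N\big)\qquad(n\le N-2),$$

$$(2a+\alpha v)f_{N-1}=\big(2a+\alpha v+2r+(1-\alpha)^2v\big)f_N .$$

All $f_n$ thus have the same sign, which must be positive, and the ordering follows.

If $\alpha=1$ and $\sigma_\eta=0$, then $\nu_1$ is the minimum of $\lambda\sum f_n^2+rf_N^2$, which has the stated value. By (5), $\lambda r/(\lambda+r)\le\mu_1\le\lambda$. Now let $r\to\infty$. □

*Proof of Proposition 3.* Take $c<\frac14\min f_n$ in (18). For large $Q$, all trades of $Qx+\delta$ are positive. This proves the upper bound, and a constraint cannot lower the value. □

*Proof of Theorem 3.* Put $\theta=\sqrt{(8/3)\log Q}$. Below, $c$ denotes positive constants independent of $Q$ and $N$.

It suffices to consider sequences with $Q\to\infty$ along which $N$ is constant or tends to infinity. For constant $N$, Theorem 1(i) shows that both $D/Q^2$ and $\Psi/Q^2$ tend to $\nu_1-\frac12(1-\alpha)\lambda\ge a/N$. We therefore assume $N\to\infty$.

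*Step 1: the static problem.* Let $\psi(\theta,N)$ be the minimum of $a\sum q_n^2+\theta\sqrt{V(X)}$ over schedules. Bars denote a minimizer, and $j=\theta/\sqrt{\bar V}$. With $\chi=\alpha\lambda^2\sigma_\eta^2$, formula (4) becomes

$$V=\sigma^2\sum Q_n^2+\chi\sum q_n^2+\chi(1-\alpha)Q^2 .$$

The first-order conditions are

$$(2a+j\chi)(\bar q_{n-1}-\bar q_n)=j\sigma^2\bar Q_n,\qquad 2\le n\le N. \tag{21}$$

By backward induction all trades have the sign of $\bar q_N$, so $\bar q_1>\dots>\bar q_N>0$. Deleting the last four trades and rescaling the others gives $\psi(\theta,N-4)\le(1-4/N)^{-2}\psi(\theta,N)$. Since $W$ vanishes on schedules that end by period $N-4$,

$$\psi(\theta,N)\le\Psi(Q,N)\le\psi(\theta,N-4)\sim\psi(\theta,N).$$

Next, $Q^2=\sum q_n(Q_n+Q_{n+1})\le2(\sum q_n^2\sum Q_n^2)^{1/2}$, and hence

$$\sqrt V\ge\frac{\sigma Q^2}{2(\sum q_n^2)^{1/2}} . \tag{22}$$

Apply the arithmetic-geometric mean inequality for a lower bound. For an upper bound, use equal trades over $n\le N$ periods, for which $V\le cnQ^2$. This gives

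$$3\Big(\frac{a\sigma^2\theta^2Q^4}{16}\Big)^{1/3}\le\psi(\theta,N)\le\frac{aQ^2}n+c\,\theta Q\sqrt n . \tag{23}$$

The left side equals the right side of (13). If $N/N_*\to0$, then (23) with $n=N$ and the bound $\sum q_n^2\ge Q^2/N$ give $\psi\sim aQ^2/N$.

If $N/N_*\to\infty$, take $q_n$ proportional to $(1-k)^n$, with $k^3=\theta^2\sigma^2/(2a^2Q^2)$. Then $k\to0$ and $kN\to\infty$. So $\sum q_n^2\sim kQ^2/2$ and $V\le(1+o(1))\sigma^2Q^2/(2k)$, and the lower bound in (23) is asymptotically attained. It remains to prove $D\sim\psi(\theta,N)$.

*Step 2: the upper bound.* Take a schedule with nonnegative trades that ends by period $N-4$. Let $M$ be its noise term in (3), and let $b\ge\max(1,\sqrt V)$. Extend it by $Q_{N-2}=z_1$, $Q_{N-1}=0$ and $Q_N=z_2$, where

$$\begin{aligned}
2az_1^2&=(b-M)_+, & M_1&=z_1(\varepsilon_{N-2}+\lambda\eta_{N-2}-\alpha\lambda\eta_{N-3}),\\
2az_2^2&=(b^{2/3}-M_1)_+, & M_2&=z_2(\varepsilon_N+\lambda\eta_N-\alpha\lambda\eta_{N-1}),
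\end{aligned}$$

and $z_1,z_2\ge0$. This strategy is adapted. With the sum running over the original trades, its realized avoidable cost is

$$a\sum q_n^2+b+b^{2/3}+(M-b)_++(M_1-b^{2/3})_++M_2 .$$

Independence gives $\mathbb E[M_1^4]\le c\,\mathbb E[(b-M)^2]\le cb^2$. It follows that $\mathbb E[(M_1-b^{2/3})_+^2]\le b^{-4/3}\mathbb E[M_1^4]\le cb^{2/3}$, and that $\mathbb E[M_2^2]\le c(b^{2/3}+\mathbb E|M_1|)\le cb^{2/3}$. Therefore

$$D\le a\sum q_n^2+b+cb^{2/3}+c\,\mathbb E[(M-b)_+^2]. \tag{24}$$

Every shock enters $M$ with a coefficient of at most $cQ$. If $t>0$ and $tQ\to0$, the inequality $u_+^2\le e^u$ and a second-order expansion of the cumulant functions give

$$\mathbb E[(M-b)_+^2]\le t^{-2}\exp\big\{(1+o(1))t^2V/2-tb\big\}.$$

Suppose first that $N\le\sqrt Q$. Use equal trades, $b=Q^{4/3}$ and $t=Q^{-5/4}$. Then (24) gives $D\le aQ^2/(N-4)+O(Q^{4/3})$. Also $D\ge aQ^2/N\ge aQ^{3/2}$. Hence $D\sim aQ^2/N\sim\psi$, which settles this case.

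From now on $N>\sqrt Q$. Use the minimizer for $\psi(\theta,N-4)$. By (23) with $n=\lfloor\sqrt Q/2\rfloor$, we have $\sum\bar q_n^2\le cQ^{3/2}$. Then (22) gives $\sqrt{\bar V}\ge Q^{5/4}/c$, and so $jQ\to0$.

We also have $\bar V\le cQ^{8/3}$. If $N-4\le Q^{2/3}$, this holds because equal trades minimize $\sum q_n^2$ and so must have variance at least $\bar V$. Otherwise it follows from (23) with $n=\lfloor Q^{2/3}\rfloor$.

Fix $\iota\in(0,1)$, and take $t=j$ and $b=(1+\iota)\theta\sqrt{\bar V}$. For large $Q$,

$$\mathbb E[(M-b)_+^2]\le\theta^{-2}\bar Ve^{-\theta^2/2}=\theta^{-2}\bar VQ^{-4/3}=o(b).$$

By (24) and Step 1, $D\le(1+\iota+o(1))\psi(\theta,N)$.

*Step 3: the lower bound.* Any density $Z\in L^2$ and any $Y\in L^2$ satisfy

$$\mathbb E[Y]+\frac R2\operatorname{Var}[Y]\ge\mathbb E[ZY]-\frac{\operatorname{Var}[Z]}{2R}, \tag{25}$$

because $\operatorname{Cov}[Z,Y]\le\frac R2\operatorname{Var}[Y]+\frac1{2R}\operatorname{Var}[Z]$. We construct a density of small variance under which every strategy is expensive.

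Put $\theta'=(1-\iota)\theta$. Now let $\bar X$ be the minimizer for $\psi'=\psi(\theta',N)$, and let $j=\theta'/\sqrt{\bar V}$. As before, $jQ\to0$.

List the shocks in chronological order as $\zeta_1,\zeta_2,\dots$, with variances $\sigma_i^2$, omitting the $\eta_n$ if $\sigma_\eta=0$. Write $M(X)=\sum\ell_i(X)\zeta_i$. The $\ell_i$ are linear, and along any strategy $\ell_i(X)$ depends only on earlier shocks. Put $d_i=j\sigma_i^2\ell_i(\bar X)\ge0$. We claim that every schedule $X$ satisfies

$$a\sum q_n^2+\sum_{i\le I}d_i\ell_i(X)\ \ge\ \begin{cases}\psi'&\text{if }I\text{ is the last index},\\ -c\psi'&\text{for every }I.\end{cases} \tag{26}$$

In the first case, the left side is convex in $X$, is stationary at $\bar X$, and takes the value $\psi'$ there.

For the second case, give the first $I$ shocks the values $d_i$ and the others the value zero. Let $U_n$ be the resulting displacement of $p_n$, and let $U\ge0$ be their total permanent effect on the price. Then $\sum_{i\le I}d_i\ell_i(X)=\sum q_nU_n$. Only shocks dated $n$ or later contribute to $U-U_n$, so

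$$|U-U_n|\le cj\sum_{k\ge n}\bar Q_k\le cj\Big(\bar q_n+2\sum_{k>n}\bar Q_k\Big)\le c\,\bar q_n .$$

The last inequality follows by summing (21) and using $j\to0$. The left side of (26) is thus at least $UQ-\sum(U-U_n)^2/(4a)\ge-c\psi'$. This proves the claim.

Let $\phi_i=e^{h_i\zeta_i}/\mathbb E[e^{h_i\zeta_i}]$, with $h_i$ chosen so that $\mathbb E[\phi_i\zeta_i]=d_i$. Since $\max d_i\to0$, such $h_i$ exist and equal $(1+o(1))d_i/\sigma_i^2$, uniformly in $i$. Thus $\sum\sigma_i^2h_i^2\sim\theta'^2$.

Let $I$ be the first index at which $\phi_1\cdots\phi_I$ exceeds $\Lambda=e^{(1-\iota)\theta^2/2}$, or the last index if there is none. Put $Z=\phi_1\cdots\phi_I$. Before time $I$ this martingale is at most $\Lambda$, and it has mean one. Summing the variances of its increments gives

$$\operatorname{Var}[Z]\le\Lambda\sum\operatorname{Var}[\phi_i]\le c\,\theta^2Q^{4(1-\iota)/3}=o(\psi'),$$

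where the last step uses (23).

Under the measure with density $\prod_i\phi_i$, the variables $\log\phi_i$ are independent. Their means are nonnegative and sum to $(1+o(1))\theta'^2/2$, and their variances sum to $O(\theta^2)$. Moreover, $\log\Lambda-\theta'^2/2=\iota(1-\iota)\theta^2/2$. By Kolmogorov's maximal inequality, the probability that $I$ precedes the last index is $O(\theta^{-2})$. This event has the same probability under the density $Z$.

Finally, take any admissible strategy, and let $Y=a\sum q_n^2+M(X)$ be its realized avoidable cost. Under the density $Z$, the conditional mean of $\zeta_i$ given the earlier shocks is $d_i\mathbf 1_{\{i\le I\}}$. Both $Z$ and $\ell_i(X)\zeta_i$ lie in $L^2$. Applying (26) to each outcome therefore gives

$$\mathbb E[ZY]=\mathbb E\Big[Z\Big(a\sum q_n^2+\sum_{i\le I}d_i\ell_i(X)\Big)\Big]\ge(1-o(1))\psi',$$

uniformly over strategies. Since $\psi'\ge(1-\iota)\psi(\theta,N)$, inequality (25) yields $D\ge(1-\iota-o(1))\psi(\theta,N)$. Letting $\iota\to0$ in Steps 2 and 3 completes the proof. □

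## References

Ackermann, J., Kruse, T., and Urusov, M. (2021) Optimal trade execution in an order book model with stochastic liquidity parameters, arXiv:2006.05843.

Almgren, R. and Chriss, N. (2000) Optimal execution of portfolio transactions, *Journal of Risk* **3**, 5–39.

Almgren, R. and Lorenz, J. (2007) Adaptive arrival price, in *Algorithmic Trading III*, Institutional Investor.

Bertsimas, D. and Lo, A. W. (1998) Optimal control of execution costs, *Journal of Financial Markets* **1**, 1–50.

Brown, L. D. and Purves, R. (1973) Measurable selections of extrema, *Annals of Statistics* **1**, 902–912.

Evstigneev, I. V. (1976) Measurable selection and dynamic programming, *Mathematics of Operations Research* **1**, 267–272.

Forsyth, P. A. (2011) A Hamilton–Jacobi–Bellman approach to optimal trade execution, *Applied Numerical Mathematics* **61**, 241–265.

Gu, J.-W. and Steffensen, M. (2015) Optimal portfolio liquidation and dynamic mean-variance criterion, arXiv:1510.09110.

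Huberman, G. and Stanzl, W. (2004) Price manipulation and quasi-arbitrage, *Econometrica* **72**, 1247–1275.

Huberman, G. and Stanzl, W. (2005) Optimal liquidity trading, *Review of Finance* **9**, 165–200.

Li, D. and Ng, W.-L. (2000) Optimal dynamic portfolio selection: Multiperiod mean-variance formulation, *Mathematical Finance* **10**, 387–406.

Lorenz, J. and Almgren, R. (2011) Mean-variance optimal adaptive execution, *Applied Mathematical Finance* **18**, 395–422.

Maccheroni, F., Marinacci, M., Rustichini, A., and Taboga, M. (2009) Portfolio selection with monotone mean-variance preferences, *Mathematical Finance* **19**, 487–521.

Mannor, S. and Tsitsiklis, J. N. (2011) Mean-variance optimization in Markov decision processes, arXiv:1104.5601.

Min, S., Moallemi, C. C., and Maglaras, C. (2022) Risk-sensitive optimal execution via a conditional value-at-risk objective, arXiv:2201.11962.

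Palmari, G., Lillo, F., and Eisler, Z. (2024) Optimal execution with deterministically time varying liquidity: Well posedness and price manipulation, arXiv:2410.04867.

Schied, A., Schöneborn, T., and Tehranchi, M. (2010) Optimal basket liquidation for CARA investors is deterministic, *Applied Mathematical Finance* **17**, 471–489.

Tse, S. T., Forsyth, P. A., Kennedy, J. S., and Windcliff, H. (2013) Comparison between the mean-variance optimal and the mean-quadratic-variation optimal trading strategies, *Applied Mathematical Finance* **20**, 415–449.
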